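# LIPSCHITZ STABILITY OF OPTIMAL CONTROLS IN THE SUPREMUM NORM WITHOUT SMOOTHING: HYPERBOLIC NETWORKS AND VANISHING DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For parabolic control problems, coercivity in $L^2$ implies Lipschitz stability in $L^\infty$, because the state equation improves integrability. We determine when this implication survives in two situations where the improvement is absent or degenerates. The problems are linear-quadratic, with pointwise constraints that satisfy a surjectivity condition in $L^2$.

For strictly hyperbolic systems with nonzero speeds on a one-dimensional network, the implication holds for all data if and only if a growth exponent of the broken characteristics is zero. This covers networks of waves with time-independent speeds, and it admits state constraints at the nodes and at the final time. The implication fails for two transport equations with constant speeds and a terminal functional.

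For distributed control of reaction-diffusion systems carried by an incompressible Lipschitz flow, the stability constant is independent of the diffusion coefficients, given uniform $L^2$-assumptions. It is also independent of the horizon, for all such data, if and only if the uniform Lyapunov exponent of the flow is zero.

In the stable cases we obtain bounded multipliers for semilinear problems and, under a second order condition, quadratic convergence of the Lagrange-Newton method.

**Key words.** Boundary control, hyperbolic system, network, convection-dominated equation, control and state constraints, Lipschitz stability, supremum norm, Lagrange-Newton method

**AMS subject classifications.** 49K20, 49K40, 49M15, 35L50, 35B25

## 1. Introduction

Second order conditions in optimal control are formulated in $L^2$, whereas nonlinear terms are in general differentiable only in $L^\infty$. Sensitivity analysis and the theory of the Lagrange-Newton method therefore rest on one fact about linear-quadratic problems: coercivity in $L^2$ implies Lipschitz stability in $L^\infty$. For ordinary differential equations, see Hager [11], Alt [1], and Dontchev and Hager [6]. Tröltzsch [19] proved this fact for parabolic equations with box-constrained distributed, boundary and initial controls, and it underlies [15] and [18]. All these arguments use that the state is more integrable than the control. Under state constraints, Griesse [10] obtained stability of elliptic optimal controls in $L^2$.

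Transport processes offer no such gain. A hyperbolic system carries a boundary control to the next boundary without improving it. Kröner, Kunisch and Vexler [13] met this obstacle in Newton methods for Dirichlet control of the wave equation. For networks, linear-quadratic theory in $L^2$ is treated by Hastir, Jacob and Zwart [12], and first order conditions for semilinear gas flow by Bongarti and Hintermüller [4]. In convection-dominated problems, such as those of Becker and Vexler [3], the gain exists, but its constants blow up as the diffusion tends to zero.

We show that in both situations stability is decided by the way transport spreads small sets. There are two main results.

The first, Theorem 5.1, concerns strictly hyperbolic systems with nonzero $C^1$ speeds on a network. Follow a bundle of characteristics forwards and backwards through their end points, and let $h$ be the exponential rate at which its measure can grow. Coercivity, together with surjectivity of the constraints in $L^2$, implies $L^\infty$-stability for all data if and only if $h=0$. The estimate includes the multipliers. Pure state constraints at nodes and at the final time are admitted whenever the surjectivity condition holds. Pure state constraints throughout the space-time domain are not covered.

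The second, Theorem 5.2, concerns distributed control of several species carried by one incompressible Lipschitz flow, with Dirichlet conditions. The $L^\infty$-constant is bounded in terms of the $L^2$-constants, the size of the data and the horizon. The bound is independent of the domain and of the diffusion coefficients, whose ratios are arbitrary. The horizon can be removed from this list exactly when the flow has no exponential stretching. Section 6 applies both theorems to semilinear problems.

Several ideas come from operator theory. Conjugation with exponential weights goes back to Combes and Thomas [5]. Growth conditions are known to make spectra independent of $p$; see Sturm [17], and Fendler, Gröchenig and Leinert [8]. Kurbatov [14] studies invertibility of difference and integral operators in different $L^p$-spaces, and the role of Jacobians for weighted shifts is classical, cf. Antonevich [2]. Exact controllability in $L^p$ of difference equations with constant coefficients is studied by Fueyo and Chitour [9].

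Our optimality systems act on several levels at once: on points, along characteristics, and at each diffusion length. The main work is to pass from one level to the next, and to prove that the growth conditions are necessary. To our knowledge, neither characterization has been given before.

## 2. The optimal control problem

We consider two control systems. In both, $Q=\Omega\times(0,T)$, states and controls are vector valued, and $d_y,d_v,d_w,r_y,r_u$ are matrices with bounded measurable entries.

*Hyperbolic networks.* Let $\Omega$ be a disjoint union of finitely many bounded intervals, the *edges*. Their end points are partitioned into *nodes*. Let $\Gamma$ be the set of nodes and $\Sigma=\Gamma\times(0,T)$. Each of the components $y_1,\dots,y_n$ lives on one edge, and every edge carries at least one. The equation of state is

$$
\begin{aligned}
\partial_t y_i+\lambda_i(x,t)\,\partial_x y_i+(d_y y)_i&=(e_Q+d_v v)_i &&\text{in } Q,\\
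y_{in}&=r_y\,y_{out}+r_u u+e_\Sigma &&\text{on }\Sigma,\\
y(0)&=d_w w+e_\Omega .
\end{aligned}
\tag{H}
$$

At a node, $y_{in}$ and $y_{out}$ collect the boundary values of the components that enter or leave their edge there.

**(A1)** Each $\lambda_i$ is of class $C^1$ on its closed space-time rectangle and has no zero there. The speeds of different components on the same edge differ at every point of this rectangle.

It matters which components interact at $t=0$ and at $t=T$. For each of these two times, we fix a partition of the components on every edge into *blocks*. The sets $\Omega_0$ and $\Omega_T$ consist of one copy of the edge for each block. Initial controls, and initial or terminal costs and constraints, couple only components of one block. With one block per edge this is no restriction. The network, the blocks, $T$ and the speeds form the *geometry* of (H).

Put $X=Q\cup\Sigma\cup\Omega_0\cup\Omega_T$, with area measure on $Q$ and length measure on the other parts. Let $z$ be the function on $X$ equal to $(y,v)$, $(y_{in},y_{out},u)$, $(y(0),w)$ and $y(T)$ on these four parts.

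*Convection-diffusion systems.* Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain and $\varepsilon_1,\dots,\varepsilon_n>0$. The equation of state is

$$
\begin{aligned}
\partial_t y_i+b\cdot\nabla y_i-\varepsilon_i\Delta y_i+(d_y y)_i&=(e_Q+d_v v)_i\quad\text{in }Q,\\
y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)&=0 .
\end{aligned}
\tag{D}
$$

Here $X=Q$ and $z=(y,v)$. We fix $\delta\in(0,1]$.

**(A2)** The field $b$ and its derivative $D_xb$ are continuous on $\mathbb R^N\times[0,\infty)$, $D_xb$ is bounded, and $\operatorname{div}b=0$. The symmetric part of $d_y$ is bounded below by $\delta$.

On a fixed horizon, the last condition can be arranged by passing to $e^{-ct}z$.

In both cases, a function $z$ that comes from controls in $L^2$ is called a *trajectory*. It is *homogeneous* if $e_Q,e_\Sigma,e_\Omega$ vanish. Each component of a vector function is defined on a measurable subset of $X$ and is extended by zero. The norm of $L^p(X)$ is written $\|\cdot\|_p$. Our problem is

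**(QP$_\eta$)** *minimize*
$$\int_X\Big(\tfrac12\,z^\top Fz+g\cdot z\Big)\,d\xi$$
*over all trajectories satisfying the finitely many constraints*
$$\alpha_j\le C_j z+e_j\le\beta_j\quad\text{a.e. on }X_j,\qquad j=1,2,\dots \tag{2.1}$$

The symmetric matrix $F$ and the row vectors $C_j$ are bounded and measurable, and the sets $X_j\subset X$ are measurable. The measurable bounds may be infinite, but some bounded function is to lie between them. The perturbation $\eta\in L^2$ consists of $g$ and all terms denoted by $e$. We assume coercivity and regularity of the constraints:

**(AC)** $\int_X z^\top Fz\,d\xi\ge\delta\|z\|_2^2$ for all homogeneous trajectories with $C_jz=0$ on $\{\alpha_j=\beta_j\}$ for every $j$.

**(AR)** For all $\zeta_j\in L^2(X_j)$ there is a homogeneous trajectory with $C_jz=\zeta_j$ on $X_j$ for every $j$, and $\delta\|z\|_2\le\|\zeta\|_2$.

Condition (AC) corresponds to the assumption of [19]. For box constraints on the controls, (AR) always holds with some $\delta$. For state constraints in (H), it requires exact controllability in $L^2$ of the constrained outputs on the sets $X_j$.

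Let $K$ bound all dimensions, the number of constraints, and the supremum norms of the coefficient matrices, of $F$, of the $C_j$ and of $D_xb$. Unless stated otherwise, constants $c$ depend only on $K$, $\delta$ and, for (H), the geometry. They never depend on the $\varepsilon_i$ or on the bounds in (2.1).

## 3. The state equations and their growth exponents

We begin with (H). Let $\mathcal C$ be the set of maximal characteristics $\dot x=\lambda_i(x,t)$ of all $n$ families, omitting the finitely many that meet a corner. Each $\gamma\in\mathcal C$ runs from a point $\gamma^-$ to a point $\gamma^+$ of $X\setminus Q$. We count both ends as points of $\gamma$. On each family, $d\gamma$ is the length measure of the starting points. Put

$$\langle f\rangle_\gamma=f(\gamma^-)+f(\gamma^+)+\int_\gamma f\,dt .$$

By (A1), the maps $\gamma\mapsto\gamma^\pm$ are bi-Lipschitz on each of finitely many intervals that make up $\mathcal C$. The coordinates $(\gamma,t)$ on a rectangle have a Jacobian bounded above and away from zero. Hence, for $f\ge0$,

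$$\int_X\sum_{\gamma\ni\xi}f(\xi,\gamma)\,d\xi=\int_{\mathcal C}\langle J(\cdot,\gamma)f(\cdot,\gamma)\rangle_\gamma\,d\gamma,\qquad c^{-1}\le J\le c. \tag{3.1}$$

Characteristics of two families $i\ne j$ on one edge cross at most once, since $\lambda_i-\lambda_j$ has a fixed sign. Their labels are therefore coordinates, with Jacobian comparable to $|\lambda_i-\lambda_j|$. This gives

$$\int_Q\ \sum_{\gamma,\gamma'\ni\xi,\ \gamma\ne\gamma'}f(\gamma,\gamma')\,d\xi\le c\int_{\mathcal C}\int_{\mathcal C}f\,d\gamma\,d\gamma' . \tag{3.2}$$

For $\gamma$ in the $i$-th family and $\xi\in\gamma\setminus\{\gamma^-\}$, define

$$(\mathcal Tf)_i(\xi)=f_i(\gamma^-)+\int_{\gamma^-}^{\xi}f_i\,dt .$$

We understand the first equation of (H) as $y=\mathcal Tf$, where $f=y$ at the starting points and $f=e_Q+d_vv-d_yy$ in $Q$. By (3.1), both $\mathcal T$ and $\mathcal T^*$ have the form

$$f\mapsto\sum_{\gamma\ni\xi}\langle k(\xi,\gamma,\cdot)f\rangle_\gamma \tag{3.3}$$

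with a bounded matrix kernel $k$. In particular, they are bounded in $L^2$ and in $L^\infty$.

For (D), let $G_i$ be the solution operator of $\partial_t+b\cdot\nabla-\varepsilon_i\Delta+1$ with zero initial and boundary values, and put $\mathcal T=\operatorname{diag}(G_i)$. Then (D) reads $y=\mathcal T(e_Q+d_vv+y-d_yy)$. The operators $G_i$ and $G_i^*$ are positive contractions in every $L^p(Q)$, and they are compact in $L^2(Q)$.

In either case, the complete state equation takes the form

$$C_0z+e_0=0,\qquad C_0=B_0+\mathcal TB_1, \tag{3.4}$$

where $B_0,B_1$ are multiplications by bounded matrices and $\|e_0\|_p\le c\|\eta\|_p$. From now on we allow any $e_0\in L^2$ as part of $\eta$.

**LEMMA 3.1.** *The restriction of $C_0$ to the state components is an isomorphism in $L^2$, and its inverse has norm at most $c$.*

*Proof:* For (H), use the weight $e^{-st}$. The integral terms have norm $O(s^{-1/2})$ as $s\to\infty$. The transport from $y_{in}$ to $y_{out}$ has exponentially small norm, since travel times are bounded below. The remaining couplings are bounded uniformly in $s$ and form a nilpotent operator. A Neumann series gives the inverse.

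For (D), the equation $y-\mathcal T(y-d_yy)=f$ says that $y-f$ solves (D) with right-hand side $f-d_yf$. The energy estimate gives $\delta\|y-f\|_2\le c\|f\|_2$. □

Call two characteristics *adjacent* if they have an end in common. For $\mathcal E\subset\mathcal C$, let $\mathcal N(\mathcal E)\supset\mathcal E$ be the set of characteristics adjacent to a member of $\mathcal E$. Adjacency is described by finitely many bi-Lipschitz maps between intervals. Define

$$H(k)=\sup_{|\mathcal E|>0}\frac{|\mathcal N^k(\mathcal E)|}{|\mathcal E|},\qquad h=\lim_{k\to\infty}\frac{\log H(k)}k .$$

For (D), let $\Phi_{t,s}$ be the volume-preserving flow of $b$ from time $s$ to time $t$. Its *uniform Lyapunov exponent* $\Lambda$ is defined by

$$H_b(R)=\sup_{x,\ |t-s|\le R}\|D\Phi_{t,s}(x)\|,\qquad\Lambda=\lim_{R\to\infty}\frac{\log H_b(R)}R .$$

Both functions are submultiplicative. Hence the limits exist, $H(k)\ge e^{hk}$, and $H_b(R)\ge e^{\Lambda R}$. Steady shear flows and rigid rotations have $\Lambda=0$. A steady flow with a hyperbolic stagnation point has $\Lambda>0$.

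**LEMMA 3.2.** *If the speeds do not depend on $t$, and the speeds within each block have the same modulus, then $h=0$.*

*Proof:* Label each characteristic by the constant value of $t-\int^x dx'/\lambda_i(x')$ along it. The measure of the labels is comparable to $d\gamma$. Adjacent characteristics have labels $s$ and $\pm s+a$, with $a$ in a fixed finite set. Compositions of $k$ such maps give only polynomially many isometries. Thus $H(k)$ grows polynomially. □

The lemma covers all time-independent speeds if the blocks are singletons. It also covers arbitrary initial and terminal couplings if the speeds on each edge are $\pm\lambda(x)$, as for strings, transmission lines and the semilinear gas model.

The following linear estimate replaces the regularity theory used in [19]. We prove it in section 7.

**THEOREM 3.3.** *Let $M=M_0+M_1\mathcal TM_2+M_3\mathcal T^*M_4$, where the $M_i$ are multiplications by matrices whose sizes and norms are at most $K'$. Suppose that $\|M\omega\|_2\ge\sigma\|\omega\|_2$ for all $\omega$, with $\sigma>0$. Then*

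$$\|\omega\|_\infty\le c\,\|M\omega\|_\infty\qquad\text{for all }\omega\in L^2 \tag{3.5}$$

*in each of the following cases.*

*(i) The system is (H) and $h=0$. The constant depends only on $K'$, $\sigma$ and the geometry.*

*(ii) The system is (D), and for some $A\ge1$,*
$$\|D\Phi_{t,s}\|\le Ae^{\kappa|t-s|}\qquad(0\le s,t\le T), \tag{3.6}$$
*where $\kappa>0$ is determined by $K,K',\sigma$. The constant depends only on $K,K',\sigma$ and $A$.*

Condition (3.6) always holds with $A=e^{KT}$. If $\Lambda=0$, it holds with an $A$ independent of $T$.

## 4. Optimality conditions and $L^2$-stability

We combine (3.4) and (2.1) into $\alpha\le Cz+e\le\beta$, with zero bounds in the rows of (3.4). Let $I=\{\alpha=\beta\}$, understood row by row. By Lemma 3.1 and (AR), $C$ has a right inverse in $L^2$ of norm at most $c$. Hence $\|\mu\|_2\le c\|C^*\mu\|_2$.

**LEMMA 4.1.** *Problem (QP$_\eta$) has a unique solution $z$. It is characterized by the existence of a multiplier $\mu\in L^2$, which is unique, such that*

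$$Fz+g+C^*\mu=0,\qquad Cz+e=\Pi_{[\alpha,\beta]}(Cz+e+\mu). \tag{4.1}$$

*Here $\Pi$ is the pointwise projection.*

*Proof:* The feasible set is closed, convex and, by surjectivity, nonempty. It lies in an affine space on which the objective is strongly convex by (AC). So there is a unique minimizer, characterized by the first order condition. Since $C$ is onto, the normal cone of the feasible set is the image under $C^*$ of the normal cone of $[\alpha,\beta]$. This gives (4.1). Finally, $C^*$ is injective. □

Up to sign, the usual adjoint state is $\mathcal T^*$ applied to the multiplier of (3.4). Every estimate for $\mu$ therefore carries over to it.

Take two perturbations, and let $z,\mu,e,g$ denote the differences of the associated quantities. The scalar projection is nondecreasing with Lipschitz constant one. Thus there is a measurable $\theta$, with values in $[0,1]$ in each row and $\theta=0$ on $I$, such that $Cz+e=\theta(Cz+e+\mu)$. Consequently,

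$$M[\theta](z,\mu):=\big(Fz+C^*\mu,\ (1-\theta)Cz-\theta\mu\big)=\big(-g,\ -(1-\theta)e\big). \tag{4.2}$$

**THEOREM 4.2.** *For every such $\theta$, the operator $M[\theta]$ is invertible in $L^2$ and $\|M[\theta]^{-1}\|\le c$. In particular, $(z,\mu)$ depends Lipschitz continuously on $\eta$ in $L^2$.*

*Proof:* Let $M[\theta](z,\mu)=(r_1,r_2)$, and put $\zeta=Cz-r_2$. Then $(1-\theta)\zeta=\theta(\mu+r_2)$. Hence $\zeta=0$ on $I$, and $\zeta\cdot(\mu+r_2)\ge0$.

Choose $z_0$ with $Cz_0=r_2$ and $\|z_0\|_2\le c\|r_2\|_2$. The function $\hat z=z-z_0$ satisfies $C\hat z=\zeta$, so (AC) applies to it:

$$\delta\|\hat z\|_2^2\le(r_1-Fz_0,\hat z)-(\mu,\zeta)\le(r_1-Fz_0+C^*r_2,\hat z).$$

This bounds $z$, and $C^*\mu=r_1-Fz$ then bounds $\mu$.

The operators $M[s\theta]$, $0\le s\le1$, are thus uniformly bounded below. Since $M[0]$ is self-adjoint, it is invertible. The method of continuity gives the assertion. □

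## 5. $L^\infty$-stability

We ask when the solutions and multipliers for two perturbations satisfy

$$\|z_1-z_2\|_p+\|\mu_1-\mu_2\|_p\le l_\infty\,\|\eta_1-\eta_2\|_p,\qquad2\le p\le\infty. \tag{5.1}$$

**THEOREM 5.1.** *Fix a geometry for (H) satisfying (A1).*

*(i) If $h=0$, then (5.1) holds for every problem satisfying (AC) and (AR). The constant $l_\infty$ depends only on $K$, $\delta$ and the geometry.*

*(ii) If $h>0$, there is a problem with this geometry, satisfying (AC) and (AR), whose optimal control is discontinuous at $\eta=0$ as a map from $L^\infty$ to $L^\infty$. It has $F\ge0$, and its only constraints are the bounds $\pm1$ on the controls.*

*Proof:* (i) The operator $M[\theta]$ has the form required in Theorem 3.3. By Theorems 4.2 and 3.3, its inverse is bounded in $L^2$ and in $L^\infty$, uniformly in $\theta$. By Riesz-Thorin interpolation, it is bounded in all intermediate spaces. Now use (4.2).

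(ii) Take $d_y=0$, no distributed control, $y_{in}=u$ and $y(0)=w$. The state is constant along each characteristic, and we identify the controls with functions $f\in L^2(\mathcal C)$. We shall construct a contraction of $L^2(\mathcal C)$ that couples only adjacent characteristics, but whose adjoint has rapidly growing powers in $L^\infty$.

a) For $l\ge1$, choose $\mathcal E_l$ with $|\mathcal N^l(\mathcal E_l)|\ge\frac12e^{hl}|\mathcal E_l|>0$. If we cut $\mathcal E_l$ into small pieces, one piece retains this inequality. We can therefore choose the sets successively so that

$$|\mathcal N^{2l+l'}(\mathcal E_{l'})|\le2^{-l'}|\mathcal E_l|\qquad(l<l').$$

Remove $\bigcup_{l'>l}\mathcal N^{l+l'}(\mathcal E_{l'})$ from $\mathcal E_l$, for all $l$ simultaneously. At most half of the measure of $\mathcal N^l(\mathcal E_l)$ is lost. The new sets $\mathcal N^l(\mathcal E_l)$ are pairwise disjoint and satisfy $|\mathcal N^l(\mathcal E_l)|\ge\frac14e^{hl}|\mathcal E_l|>0$.

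b) Fix $l$, and let $L_j$ be the set of characteristics at adjacency distance $j$ from $L_0=\mathcal E_l$. For some $k\le l$,

$$|L_k|\ge\frac{e^{hl}}{4(l+1)}\,|L_0| .$$

For $1\le j\le k$, assign to each $\gamma\in L_j$ an adjacent $\pi(\gamma)\in L_{j-1}$, using the first of the finitely many adjacency maps that is suitable. Put $m_k=\chi_{L_k}$. Recursively, let $m_{j-1}$ be the density of the image of $m_j\,d\gamma$ under $\pi$. Since the adjacency maps are bi-Lipschitz, $m_j\le c\,m_{j-1}\circ\pi$ almost everywhere on $L_j$. Define

$$Sf=\Big(\frac{m_j}{m_{j-1}\circ\pi}\Big)^{1/2}f\circ\pi\qquad\text{on }L_j\cap\{m_j>0\},\quad1\le j\le k .$$

Do this for all $l$, and put $Sf=0$ elsewhere. The coefficients of $S$ are bounded and nonnegative. Moreover, $\int_{L_j}|Sf|^2\le\int_{L_{j-1}}|f|^2$, so $\|S\|\le1$ in $L^2$.

We have $S^k\sqrt{m_0}=\chi_{L_k}$ and $\int\sqrt{m_0}\le(|L_0||L_k|)^{1/2}$. By duality,

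$$\|(S^*)^k1\|_\infty\ge\big(|L_k|/|L_0|\big)^{1/2}. \tag{5.2}$$

c) Choose $\varrho\in(e^{-h/2},1)$ and, for $s\in\mathbb R$, minimize

$$\tfrac12\|f-\varrho Sf\|_{L^2(\mathcal C)}^2-s\int_{\mathcal C}f\,d\gamma\qquad\text{subject to }|f|\le1 .$$

The value $(f-\varrho Sf)(\gamma)$ involves at most two traces of the state, taken at a common end of $\gamma$ and $\pi(\gamma)$. After a change of variables, the objective is therefore of the form in section 2, with a bounded $F\ge0$. Condition (AC) holds because $\varrho<1$, and (AR) is immediate.

The unconstrained minimizer is $s\bar f$, where

$$\bar f=(1-\varrho S)^{-1}(1-\varrho S^*)^{-1}1\ \ge\ \varrho^k(S^*)^k1\qquad\text{for all }k .$$

By (5.2), $\bar f$ is unbounded. If the constrained minimizer had norm less than one in $L^\infty$, it would be stationary in all bounded directions, and so would equal $s\bar f$. Its norm is therefore one for every $s\ne0$. For $s=0$ it vanishes. □

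**Remark:** Let the speeds be independent of time, and suppose that (H), without initial control, is exactly controllable in $L^2$ at time $T$. Prescribing $y(T)$ is a constraint with singleton blocks, and it satisfies (AR). By Lemma 3.2 and Theorem 5.1, the control of least $L^2$-norm joining two bounded states is bounded, and it depends Lipschitz continuously on them in $L^\infty$. The couplings need only be bounded and measurable in $x$ and $t$.

**THEOREM 5.2.** *Fix a field $b$, and consider the problems for (D) that satisfy (A2), (AC) and (AR) with given $K$ and $\delta$.*

*(i) Estimate (5.1) holds with $l_\infty$ depending only on $K,\delta,T$. In particular, $l_\infty$ is independent of $\Omega$ and of $\varepsilon_1,\dots,\varepsilon_n$.*

*(ii) If $\Lambda=0$, then $l_\infty$ can be chosen to depend only on $K,\delta,b$.*

*(iii) If $\Lambda>0$, there are $K,\delta$ for which no constant serves for all diffusion coefficients, domains and horizons. This occurs already for $n=1$, $d_y=d_v=1$, $F\ge0$ and no constraints.*

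*Proof:* Parts (i) and (ii) follow as in Theorem 5.1 (i), using the comments after Theorem 3.3. We prove (iii). Its constants depend only on $N$ and the bound for $D_xb$.

a) Let $R$ be large. A matrix $P$ of determinant one satisfies $\|P^{-1}\|\ge\|P\|^{1/N}$. Since $H_b(R)\ge e^{\Lambda R}$, there are $x_0$, $T$ and $\tau\le\min(R,T)$ such that

$$\Psi(s)=D\Phi_{T-s,T}(x_0)\qquad\text{satisfies}\qquad\|\Psi(\tau)\|\ge\tfrac12e^{\Lambda R/N}.$$

For large $R$, this forces $\tau\ge2$. Put $x(s)=\Phi_{T-s,T}(x_0)$, and let $\Omega$ be an open ball containing $x([0,\tau])$.

With a Brownian motion $W$, consider

$$d\mathsf X_s=-b(\mathsf X_s,T-s)\,ds+\sqrt{2\varepsilon}\,dW_s,\qquad\mathsf X_0=x_0 .$$

By Gronwall's lemma, $(\mathsf X_s-x(s))/\sqrt\varepsilon$ converges pathwise and uniformly on $[0,\tau]$ as $\varepsilon\to0$. The limit is the centered Gaussian process

$$dY=BY\,ds+\sqrt2\,dW,\qquad Y_0=0,\qquad B(s)=-D_xb(x(s),T-s).$$

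Its covariance is

$$\Theta(s)=2\int_0^s\Psi(s)\Psi(r)^{-1}\big(\Psi(s)\Psi(r)^{-1}\big)^\top dr .$$

Restricting the integral to $[s-1,s]$ and to $[0,1]$ gives $\Theta(s)\ge c^{-1}\mathrm{Id}$ and $\Theta(s)\ge c^{-1}\Psi(s)\Psi(s)^\top$ for $s\ge1$. Also $\|\Theta(1)\|\le c$. Since $\operatorname{tr}B=0$, we have $(\log\det\Theta)'=2\operatorname{tr}\Theta^{-1}$. Hence

$$\int_1^\tau\operatorname{tr}\Theta(s)^{-1}ds\ge\log\|\Psi(\tau)\|-c. \tag{5.3}$$

b) For $s\in[1,\tau]$, choose an orthonormal eigenbasis of $\Theta(s)$, measurably in $s$, with eigenvalues $\nu_j^2$ and coordinates $\zeta_j$. Put

$$Z_j(\zeta)=\nu_j^{-1}\sin(\zeta_j/\nu_j),\qquad V_s=\operatorname{div}Z-|Z|^2 .$$

For other $s$, put $V_s=0$. Then $|V_s|\le c$. Expanding $\int|\nabla\psi+Z\psi|^2\ge0$ gives

$$\int V_s\psi^2\le\int|\nabla\psi|^2\qquad(\psi\in H^1(\mathbb R^N)). \tag{5.4}$$

For a standard normal variable, the mean of $\cos$ is $e^{-1/2}$ and that of $\sin^2$ is less than $1/2$. Therefore

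$$\mathbb E\,V_s(Y_s)\ge\tfrac1{10}\operatorname{tr}\Theta(s)^{-1}\qquad(1\le s\le\tau). \tag{5.5}$$

c) Set $\delta_0=\Lambda/(20N)$ and $a(x,T-s)=1-\delta_0+V_s\big((x-x(s))/\sqrt\varepsilon\big)$. Minimize $\frac12\int_Q(v-ay)^2$ subject to

$$y_t+b\cdot\nabla y-\varepsilon\Delta y+y=v+e_Q .$$

For homogeneous trajectories, (5.4) and the energy estimate give $\delta_0\|y\|_2\le\|v-ay\|_2$. Thus our assumptions hold with $K,\delta$ independent of $R$ and $\varepsilon$.

For $e_Q=0$ the solution is zero. For $e_Q=1$ it is given by $v=ay$ and $y_t+b\cdot\nabla y-\varepsilon\Delta y+(1-a)y=1$. Apply the Feynman-Kac formula, retaining only the source at backward times in $[\tau-1,\tau]$. We obtain

$$y(x_0,T)\ge c^{-1}e^{-\delta_0\tau}\,\mathbb E\Big[\chi_{\{\mathsf X([0,\tau])\subset\Omega\}}\exp\int_1^\tau V_s\Big(\frac{\mathsf X_s-x(s)}{\sqrt\varepsilon}\Big)ds\Big].$$

As $\varepsilon\to0$, the expectation tends to $\mathbb E\exp\int_1^\tau V_s(Y_s)\,ds$ by dominated convergence. By Jensen's inequality, (5.5) and (5.3), this limit is at least $c^{-1}e^{2\delta_0R}$. Hence $\|y\|_\infty\ge c^{-1}e^{\delta_0R}$ for small $\varepsilon$. The maximum principle gives $\|v\|_\infty\ge\|y\|_\infty-1$, and $R$ was arbitrary. □

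The failure in Theorem 5.1 can occur with constant coefficients and a single boundary control, as the following example shows. Minimize

$$\int_0^1\Big(y_1(x,1)-\tfrac12y_2(x,1)-q\Big)^2dx+\frac16\int_0^1u^2\,dt$$

subject to $|u|\le1$ and

$$\partial_ty_1+\partial_xy_1=0,\qquad\partial_ty_2+4\,\partial_xy_2=0,\qquad y_1(0,t)=y_2(0,t)=u(t),\qquad y(\cdot,0)=0 .$$

The target $q$ is a constant. With $f(s)=u(1-s)$, the residual is $r(x)=f(x)-\frac12f(x/4)-q$. Without the bound on $u$, the optimality condition is

$$r(s)-2\,r(4s)\,\chi_{\{s<1/4\}}+\tfrac16f(s)=0 .$$

Substitution shows that its unique square integrable solution is

$$f=q\,\big(3-2(4/3)^k\big),\quad r=q\,\big(\tfrac12-\tfrac23(4/3)^k\big)\qquad\text{on }(4^{-k-1},4^{-k}),\quad k\ge0 .$$

For $q\ne0$ it is unbounded. As before, the constrained optimal control has supremum norm one for every $q\ne0$, and it vanishes for $q=0$. For the heat equation, [19] proves Lipschitz dependence on the target for this type of functional.

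In this example each characteristic has at most two neighbours, so the number that can be reached in $k$ steps grows only linearly. The exponent $h$ is positive because passing between the two families at the final time stretches a bundle by the factor $4$.

## 6. The Lagrange-Newton method

Replace the affine terms $e_Q+d_vv-d_yy$, $\ r_yy_{out}+r_uu+e_\Sigma$ and $d_ww+e_\Omega$ by functions $f_Q(\xi,y,v)$, $f_\Sigma(\xi,y_{out},u)$ and $f_\Omega(\xi,w)$. We minimize $\int_Xf_0(\xi,z)\,d\xi$ over the bounded solutions $z$ that satisfy $\alpha_j\le f_j(\xi,z)\le\beta_j$ on $X_j$.

All these functions are measurable in $\xi$ and twice differentiable in $z$. Together with their first two derivatives, they are bounded and Lipschitz on bounded sets of $z$, uniformly in $\xi$. Write the constraints, including the state equation, as $\alpha\le\mathbf C(z)\le\beta$, and put $\mathcal L(z,\mu)=\int_Xf_0\,d\xi+(\mu,\mathbf C(z))$.

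A Lagrange-Newton step from $\omega_k=(z_k,\mu_k)$ solves the optimality system of a linear-quadratic problem in $z-z_k$. This problem has gradient $\nabla f_0(z_k)$, Hessian $\mathcal L_{zz}(\omega_k)$, and the constraints linearized at $z_k$. The Hessian is a multiplication operator, so the problem is of type (QP$_\eta$).

Let $\bar z$ be a local minimizer in the sense of $L^\infty$. Fix $\tau>0$, and let $X_j^\tau$ be the part of $X_j$ where $f_j(\xi,\bar z)$ is within $\tau$ of one of its bounds. Our treatment of strongly active constraints follows Dontchev, Hager, Poore and Yang [7].

**THEOREM 6.1.** *Suppose that the system linearized at $\bar z$ is either (H) with (A1) and $h=0$, or (D) with (A2). Let the linearized constraints satisfy (AR) on the sets $X_j^\tau$.*

*(i) There is a unique Lagrange multiplier $\bar\mu\in L^2$, and it belongs to $L^\infty$.*

*(ii) Suppose also that $\mathcal L_{zz}(\bar z,\bar\mu)$ satisfies (AC), with $\{\alpha_j=\beta_j\}$ enlarged by $\{|\bar\mu_j|>\tau\}$. Then there is an $L^\infty$-ball around $\bar\omega=(\bar z,\bar\mu)$ in which every starting point generates a unique Lagrange-Newton sequence staying in the ball. This sequence converges, and*

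$$\|\omega_{k+1}-\bar\omega\|_\infty\le c\,\|\omega_k-\bar\omega\|_\infty^2 .$$

*For (D), the radius and $c$ are independent of $\Omega$ and the $\varepsilon_i$, provided that $\delta$, $\tau$, $T$ and the bounds for $\bar z$ and the data are fixed.*

*Proof:* Constraints outside the sets $X_j^\tau$ are inactive near $\bar z$. We delete them and put $C=\mathbf C'(\bar z)$.

(i) Apply Theorems 4.2 and 3.3 with $F=\mathrm{Id}$ and $\theta=0$. They show that $(d,\mu)\mapsto(d+C^*\mu,Cd)$ is invertible in $L^\infty$. In particular, $C$ has a bounded right inverse there. By the implicit function theorem, for every bounded $d$ there is a curve $z(s)=\bar z+sd+o(s)$ with $\mathbf C(z(s))=\mathbf C(\bar z)+sCd$. Hence

$$(\nabla f_0(\bar z),d)\ge0\qquad\text{whenever }\alpha\le\mathbf C(\bar z)+Cd\le\beta. \tag{6.1}$$

Solve $d+C^*\bar\mu=-\nabla f_0(\bar z)$, $Cd=0$ in $L^\infty$. Then (6.1) gives $-\|d\|_2^2\ge0$, so $d=0$. Since $C$ is onto $L^\infty$, (6.1) now says that $\bar\mu$ is normal to $[\alpha,\beta]$ at $\mathbf C(\bar z)$. Uniqueness follows from the injectivity of $C^*$.

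(ii) Form the *reduced* subproblem at $\omega_k$ by also replacing both bounds by $f_j(\xi,\bar z)$ where $|\bar\mu_j|>\tau$. Its operators differ from those at $\bar\omega$ by $O(\|\omega_k-\bar\omega\|_\infty)$ in norm, so surjectivity persists near $\bar\omega$.

Coercivity persists too. Indeed, suppose $\mathbf C'(z_k)z$ vanishes on the equality set. Choose $z_0$ with $Cz_0=(C-\mathbf C'(z_k))z$ and $\|z_0\|_2\le c\|z_k-\bar z\|_\infty\|z\|_2$, and apply (AC) to $z-z_0$. Thus (5.1) holds for the reduced subproblems with a common constant.

By Taylor's formula, $\bar\omega$ satisfies the optimality system of the reduced subproblem up to a perturbation of size $c\|\omega_k-\bar\omega\|_\infty^2$ in $L^\infty$. So (5.1) gives the quadratic estimate for its unique solution.

Finally, in a small ball around $\bar\omega$, the deleted constraints remain inactive, and the multipliers keep their sign where $|\bar\mu_j|>\tau$. The full and the reduced optimality systems therefore have the same solutions in that ball. For (D), all constants used are controlled by Theorem 5.2 (i) and the stated bounds. □

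## 7. Weighted estimates

It remains to prove Theorem 3.3. Let $\omega\in L^2$ and $r=M\omega\in L^\infty$. Constants now have the dependence stated in that theorem. For a bounded scalar weight $\varphi$, the hypothesis gives

$$\sigma\|\varphi\omega\|_2\le\|\varphi r\|_2+\|[M,\varphi]\omega\|_2,\qquad[M,\varphi]=M\varphi-\varphi M. \tag{7.1}$$

We first derive a counterpart of the Legendre-Clebsch condition in [19].

**LEMMA 7.1.** *Almost everywhere in $Q$, we have $\sigma|\omega|\le|r|+|(M-M_0)\omega|$.*

*Proof:* For measurable $E\subset Q$, put $\omega_j=\operatorname{sign}(\sin jt)\,\chi_E\,\omega$. Then $(M-M_0)\omega_j\to0$ in $L^2$. For (D) this follows from compactness. For (H), the integrals in (3.3) tend to zero for almost every $\xi$, and dominated convergence applies.

The norms of $\omega_j$ and $M_0\omega_j$ do not depend on $j$. Hence $\sigma\|\chi_E\omega\|_2\le\|\chi_EM_0\omega\|_2$ for every $E$. This means $\sigma|\omega|\le|M_0\omega|$ in $Q$. □

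*Proof of Theorem 3.3 (i):* Let $\mathcal E\subset\mathcal C$ be measurable and $\kappa\in(0,1]$. Using the adjacency distance, define

$$\varphi_\gamma=e^{-\kappa\operatorname{dist}(\gamma,\mathcal E)},\qquad\varphi(\xi)=\max_{\gamma\ni\xi}\varphi_\gamma ,$$

with $\varphi_\gamma=0$ at infinite distance. Since $h=0$,

$$\|\varphi\|_2^2\le c\int_{\mathcal C}\varphi_\gamma^2\,d\gamma\le c\,|\mathcal E|\sum_{k\ge0}e^{-2\kappa k}H(k)=c_\kappa|\mathcal E|. \tag{7.2}$$

The weight need not vary slowly along $\gamma$, because $\gamma$ crosses other families. To account for this, put

$$\psi_\gamma(\xi)=\sum_{\gamma'\ni\xi,\ \gamma'\ne\gamma}\varphi_{\gamma'}\quad\text{for }\xi\in\gamma\cap Q,\qquad\psi_\gamma(\gamma^\pm)=0 .$$

All characteristics through an end of $\gamma$ are adjacent to it. Hence $\varphi_\gamma\le\varphi\le(1+2\kappa)\varphi_\gamma+\psi_\gamma$ on $\gamma$. By (3.3),

$$|[M,\varphi]\omega|(\xi)\le c\sum_{\gamma\ni\xi}\Big(\kappa\langle\varphi|\omega|\rangle_\gamma+\psi_\gamma(\xi)\langle|\omega|\rangle_\gamma+\langle\psi_\gamma|\omega|\rangle_\gamma\Big).$$

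The first term has $L^2$-norm at most $c_1\kappa\|\varphi\omega\|_2$, where $c_1$ is independent of $\kappa$. By the Cauchy-Schwarz inequality and (3.1), the squared norms of the other two are at most

$$c\int_Q\sum_{\gamma\ni\xi}\psi_\gamma(\xi)^2\,\langle|\omega|^2\rangle_\gamma\,d\xi .$$

Transversality separates the weight from the unknown function here. By (3.2), the last expression is at most

$$c\int_{\mathcal C}\varphi_{\gamma'}^2\,d\gamma'\int_{\mathcal C}\langle|\omega|^2\rangle_\gamma\,d\gamma\le c_\kappa|\mathcal E|\,\|\omega\|_2^2 .$$

Fix $\kappa$ with $c_1\kappa\le\sigma/2$. Since $X$ has finite measure, $\|\omega\|_2\le c\|r\|_\infty$. Thus (7.1) and (7.2) give $\|\varphi\omega\|_2^2\le c|\mathcal E|\,\|r\|_\infty^2$.

On every characteristic in $\mathcal E$ we have $\varphi=1$. By (3.1),

$$\int_{\mathcal E}\langle|\omega|^2\rangle_\gamma\,d\gamma\le c\,|\mathcal E|\,\|r\|_\infty^2 .$$

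As $\mathcal E$ is arbitrary, $\langle|\omega|^2\rangle_\gamma\le c\|r\|_\infty^2$ for almost every $\gamma$. Almost every point of $X\setminus Q$ is an end of a characteristic, so $|\omega|\le c\|r\|_\infty$ there. By (3.3), $(M-M_0)\omega$ obeys the same bound on $X$. Lemma 7.1 now gives the estimate in $Q$. □

We turn to (D). Write $G=G_i$, $\varepsilon=\varepsilon_i$ and

$$Gf(t)=\int_0^te^{-(t-s)}U(t,s)f(s)\,ds ,$$

where $U$ is the evolution operator of $\partial_t+b\cdot\nabla-\varepsilon\Delta$. We use Nash's estimate [16]:

$$\|U(t,s)\|_{L^p\to L^q}\le c_N\,(\varepsilon(t-s))^{-\frac N2(\frac1p-\frac1q)},\qquad1\le p\le q\le\infty. \tag{7.3}$$

Its constant is independent of $\Omega$ and $b$, since the boundary condition is of Dirichlet type and the transport term drops out of the energy identity. By reversal of time, all statements below also hold for $G^*$.

Assume (3.6) with some $\kappa\le1/(4N+4)$, to be fixed later. For $\rho>0$ and $(x_0,t_0)\in\mathbb R^N\times[0,T]$, define

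$$\varphi_\rho(x,t)=\Big(e^{\kappa|t-t_0|}+\frac{|\Phi_{t_0,t}(x)-x_0|}\rho\Big)^{-N-1},\qquad m(\rho)=\rho^{-N/2}\sup_{x_0,t_0}\|\varphi_\rho\,\omega\|_2 .$$

The function $\Phi_{t_0,t}(x)$ is constant along the flow. Together with (3.6), this gives

$$|(\partial_t+b\cdot\nabla)\varphi_\rho|\le(N+1)\kappa\,\varphi_\rho,\qquad|\nabla\varphi_\rho|\le\frac{(N+1)A}\rho\,\varphi_\rho. \tag{7.4}$$

Since the flow preserves volume,

$$\|\varphi_\rho(\cdot,t)\|_{L^p(\mathbb R^N)}\le c\,\rho^{N/p}e^{-\kappa|t-t_0|},\qquad p=1,2. \tag{7.5}$$

The length associated with the $i$-th equation is $\rho_i=A\sqrt{\varepsilon_i}/\kappa$.

**LEMMA 7.2.** *The following estimates hold.*

*a) If $\rho\ge\rho_i$, then $\|[G_i,\varphi_\rho]f\|_2\le c_N\kappa\|\varphi_\rho f\|_2$, where $c_N$ depends only on $N$.*

*b) $\|G_i\varphi_\rho\|_2\le c\,\rho^{N/2}(\rho/\rho_i)^{1/2}$.*

*c) For each $\vartheta>0$, $\ \|G_i|\omega|\|_\infty\le\vartheta\|\omega\|_\infty+c_\vartheta\,m(\rho_i)$.*

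*The constants in b) and c) depend only on $K,A,\kappa$ and $\vartheta$.*

*Proof:* a) Put $\varphi=\varphi_\rho$, $y=Gf$, $Y=\varphi y$ and $\kappa'=(N+1)\kappa\le1/4$. By (7.4), $\sqrt\varepsilon|\nabla\varphi|\le\kappa'\varphi$. Testing the equation with $\varphi^2y$ gives

$$(1-\kappa'-\kappa'^2)\|Y\|_2^2+\varepsilon\|\nabla Y\|_2^2\le\|\varphi f\|_2\|Y\|_2 .$$

Hence $\|Y\|_2+\sqrt\varepsilon\|\nabla Y\|_2\le4\|\varphi f\|_2$. The difference $Y-G(\varphi f)$ solves the equation defining $G$, with right-hand side

$$(\varphi_t+b\cdot\nabla\varphi)\,y-\varepsilon\nabla\varphi\cdot\nabla y-\varepsilon\operatorname{div}(y\nabla\varphi).$$

This has the form $f_1+\sqrt\varepsilon\operatorname{div}f_2$, with $\|f_1\|_2+\|f_2\|_2\le c_N\kappa\|\varphi f\|_2$. The energy estimate proves a).

b) By (7.3) and (7.5),

$$\|U(t,s)\varphi_\rho(s)\|_{L^2(\Omega)}\le c\,\rho^{N/2}e^{-\kappa|s-t_0|}\min\Big\{1,\Big(\frac{\rho^2}{\varepsilon(t-s)}\Big)^{N/4}\Big\}.$$

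Use $\min\{1,x^{N/4}\}\le x^{1/4}$ and Young's convolution inequality in time.

c) Fix $(x_0,t_0)\in Q$. The kernel of $U(t_0,t_0-s)$ at $x_0$ is the density at time $s$ of the diffusion

$$d\mathsf X_s=-b(\mathsf X_s,t_0-s)\,ds+\sqrt{2\varepsilon}\,dW_s,\qquad\mathsf X_0=x_0,$$

killed at $\partial\Omega$. Gronwall's lemma gives

$$|\mathsf X_s-\Phi_{t_0-s,t_0}(x_0)|\le\sqrt{2\varepsilon}\,e^{Ks}\max_{s'\le s}|W_{s'}| .$$

We can therefore choose $0<s_0<s_1$ and then $R$, depending only on $\vartheta$ and $K$, such that the kernel of $G$ at $(x_0,t_0)$ has mass at most $\vartheta$ outside the tube

$$\big\{(x,t_0-s)\in Q:\ s_0\le s\le s_1,\ |x-\Phi_{t_0-s,t_0}(x_0)|\le R\sqrt\varepsilon\big\}.$$

The tube has measure at most $c_\vartheta\varepsilon^{N/2}$. On it, the kernel is at most $c_\vartheta\varepsilon^{-N/2}$ by (7.3), and $\varphi_{\rho_i}\ge c_\vartheta^{-1}$ by (3.6). By the Cauchy-Schwarz inequality, the tube contributes at most $c_\vartheta\varepsilon^{-N/4}\|\varphi_{\rho_i}\omega\|_2\le c_\vartheta m(\rho_i)$. □

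*Proof of Theorem 3.3 (ii):* Put $\mathcal G_i=G_i+G_i^*$. By Lemma 7.1,

$$|\omega|\le c\Big(|r|+\sum_i\mathcal G_i|\omega|\Big). \tag{7.6}$$

By (7.3) and Young's inequality, $\mathcal G_i$ maps $L^p(Q)$ into $L^q(Q)$ if $0\le1/p-1/q<2/(N+2)$. Finitely many applications of (7.6) show that $\omega$ is bounded, as in [19]. The bound obtained in this way depends on the $\varepsilon_i$, and we use only that it is finite.

Apply (7.1) with $\varphi=\varphi_\rho$. By Lemma 7.2 a), the indices with $\rho_i\le\rho$ contribute at most $c_1\kappa\|\varphi_\rho\omega\|_2$ to the commutator, where $c_1$ depends only on $K$ and $K'$. We now fix $\kappa$ with $c_1\kappa\le\sigma/2$.

Each index with $\rho_i>\rho$ contributes at most

$$c\,\big(\|\varphi_\rho\|_2\,\|\mathcal G_i|\omega|\|_\infty+\|\mathcal G_i\varphi_\rho\|_2\,\|\omega\|_\infty\big).$$

With (7.5) and Lemma 7.2 b), we arrive at

$$m(\rho)\le c\|r\|_\infty+c\sum_{\rho_i>\rho}\Big(\|\mathcal G_i|\omega|\|_\infty+(\rho/\rho_i)^{1/2}\|\omega\|_\infty\Big). \tag{7.7}$$

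Call a quantity *absorbable* if, for every $\vartheta\in(0,1)$, it is at most $\vartheta\|\omega\|_\infty+c_\vartheta\|r\|_\infty$, with $c_\vartheta$ depending only on $\vartheta,K,K',\sigma,A$. By Lemma 7.2 c), if $m(\rho_i)$ is absorbable, then so is $\|\mathcal G_i|\omega|\|_\infty$.

Order the lengths as $\rho_1\le\dots\le\rho_n$. We show by downward induction that every $m(\rho_k)$ is absorbable. For $k=n$, the sum in (7.7) is empty. Assume the claim for all $i>k$, and fix $\vartheta$. There are two cases.

If $\rho_k\le\vartheta^2\rho_{k+1}$, then (7.7) and the induction hypothesis give

$$m(\rho_k)\le c\,\vartheta\|\omega\|_\infty+c_\vartheta\|r\|_\infty ,$$

with $c$ independent of $\vartheta$.

If $\rho_k>\vartheta^2\rho_{k+1}$, then $m(\rho_k)\le\vartheta^{-N}m(\rho_{k+1})$, because $\varphi_\rho$ increases with $\rho$. The induction hypothesis, used with $\vartheta^{N+1}$, gives the same inequality.

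This completes the induction. All terms $\|\mathcal G_i|\omega|\|_\infty$ are thus absorbable, and (7.6) yields $\|\omega\|_\infty\le\frac12\|\omega\|_\infty+c\|r\|_\infty$. This proves (3.5). □
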